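# MIMICKING NONLINEAR ORACLES IN CONDITIONAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

A blockwise series estimator of a conditional density is traditionally compared with an oracle that multiplies each block of empirical Fourier coefficients by the best constant. This article considers a stronger oracle, which in each block applies the best measurable function to a coefficient and a fixed number of its neighbors. We assume a bounded conditional density, a known design density bounded away from zero, bounded basis functions, a large sample size $n$, and blocks of at most $n$ coefficients. No smoothness is required. The main result is an inequality relative to this oracle with leading constant exactly one. Up to logarithms, its remainder is $n^{-1}$ times the number of distinguishable patterns of coefficients. Up to a negligible term per block, the estimator is also no worse than any prescribed blockwise-shrinkage estimator on the same blocks. For dyadic blocks, consecutive neighbors and a bounded design density, the remainder is minimax over Sobolev classes up to logarithmic factors. Two examples show that the gain over the traditional oracle can be a power of $n$.

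KEY WORDS: Compound decision; Cross-validation; Dimension reduction; Edgeworth expansion; Minimax regret; Oracle inequality.

## 1. INTRODUCTION

Let $W_i=(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of a pair $W=(Y,X)$. The response $Y$ lies in $[0,1]$, and the predictor $X$ has $m$ continuous components and one categorical component. The design density $p$ of $X$ is known. We wish to estimate the conditional density $f(y|x)$ under the mean integrated squared error $R$.

Our benchmark is the article of Efromovich (n.d.), referred to as DR. Like Hall, Racine and Li (2004), it seeks an estimator that discards irrelevant covariates. Its main theorem, stated for $m=2$, bounded $f$ and $1/p$, and suitable blocks and thresholds, gives a blockwise-shrinkage estimator $\tilde f$ with

$$R(\tilde f)\le(1+c)(1+\delta_n(f))R(\tilde f^*)+(1+c^{-1})C_*n^{-1},\qquad 0<c<1.\tag{1}$$

Here $\tilde f^*$ is the blockwise linear (Wiener) oracle, and $\delta_n(f)\to0$ if $nR(\tilde f^*)\to\infty$.

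Blockwise linear shrinkage is also used in Efromovich (2007, 2008, 2010) and Rigollet (2006). Akakpo and Lacour (2011) and Bertin, Lacour and Rivoirard (2016) obtain oracle inequalities that hold up to multiplicative factors. Aggregation attains the constant one against a finite list of given functions (Bellec 2017).

A stronger benchmark comes from the compound decision theory of Robbins (1951), where the oracle may apply any function to each coefficient. Zhang (2005) mimics this oracle block by block in Gaussian white noise, and his article is the closest to ours. For independent normal observations, nearly parametric regret bounds are given by Jiang and Zhang (2009) and Ghosh, Ignatiadis, Koehler and Lee (2025). Han and Zhang (2026) allow correlated normal errors. Chen, Deb and Ignatiadis (2026) allow approximately normal errors, at the price of a term for the normal approximation. Oracles that also use neighboring observations appear in universal denoising through a known memoryless channel (Weissman et al. 2005; Sivaramakrishnan and Weissman 2008).

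Empirical Fourier coefficients of a conditional density are dependent and non-Gaussian. Their error distributions are unknown and change from one coefficient to the next. We obtain three results for this model.

1. Under the boundedness assumptions of DR, for blocks of length at most $n$, the best measurable function of a fixed number $k$ of coefficients can be mimicked with leading constant one. The oracle's risk is computed under the exact distribution of the data (Theorem 1).
2. With polynomially many blocks, the same estimator satisfies (1) whenever the estimator of DR does (Corollary 1).
3. For dyadic blocks, consecutive neighbors and bounded $p$, the remainder has the optimal power of $n$ on Sobolev classes, for every $k$ (Theorem 2).

To our knowledge, no such inequality was previously available for densities or conditional densities, even for $k=1$. The results are asymptotic, and our powers of $\ln n$ are much larger than those known for independent normal data.

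Sections 2 and 3 define the oracle and the estimator. Section 4 states the results, and Section 5 gives examples. The Appendix contains the proofs.

## 2. ORACLE METHODOLOGY

Write $x=(u_1,\dots,u_m,v)\in[0,1]^m\times\{0,\dots,m'\}$. Let $dx$ be the uniform probability measure on this set, and let $p$ be the density with respect to it. We use the bases of DR:

- $\varphi_{2j-1}(y)=\sqrt2\sin(2\pi jy)$ and $\varphi_{2j}(y)=\sqrt2\cos(2\pi jy)$ for the response;
- $\psi_0=1$ and $\psi_r(u)=\sqrt2\cos(\pi ru)$ for a continuous covariate;
- an orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_{m'}$ for the categorical covariate.

An *index* is a vector $\nu=(j,r_0,\dots,r_m)$ with $j\ge1$. Put $g_\nu(y,x)=\varphi_j(y)\phi_{r_0}(v)\prod_{s=1}^m\psi_{r_s}(u_s)$. Since $f$ integrates to one in $y$, we have $f=1+\sum_\nu\theta_\nu g_\nu$. An unbiased estimate of $\theta_\nu$ is

$$\tilde\theta_\nu=n^{-1}\sum_{i=1}^n\xi_\nu(W_i),\qquad \xi_\nu(y,x)=g_\nu(y,x)/p(x).$$

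Fix a finite family of disjoint blocks $B$ of indexes. For an estimator $\check f$ with coefficients $\check\theta_\nu$, put

$$R(\check f)=E\iint(\check f-f)^2dy\,dx,\qquad R_B(\check f)=E\sum_{\nu\in B}(\check\theta_\nu-\theta_\nu)^2.$$

Fix an integer $w\ge1$. To each $\nu$ in a block attach a *window* $(\nu_1,\dots,\nu_w)$ of distinct indexes with $\nu_1=\nu$. A window may leave the block. Blocks and windows are nonrandom but may depend on $n$. For $k\le w$, which is suppressed in the notation, set

$$\boldsymbol\xi_\nu=(\xi_{\nu_1},\dots,\xi_{\nu_k}),\quad Z_\nu=n^{-1/2}\sum_{i=1}^n\boldsymbol\xi_\nu(W_i),\quad \zeta_\nu=EZ_\nu,\quad \tau_\nu=\sqrt n\,\theta_\nu .$$

The *oracle of order $k$* knows $f$. In each block it estimates $\theta_\nu$ by $n^{-1/2}t(Z_\nu)$, using the best Borel function $t:\mathbb R^k\to\mathbb R$. Its blockwise and total risks are

$$R^*_{B,k}=n^{-1}\inf_t\sum_{\nu\in B}E(t(Z_\nu)-\tau_\nu)^2,\qquad R_k^*=\sum_BR^*_{B,k}+\sum_{\nu\notin\cup B}\theta_\nu^2.\tag{2}$$

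The oracle of DR is restricted to $t(z)=\mu z_1$, so $R_w^*\le\dots\le R_1^*\le R(\tilde f^*)$. Order one includes all termwise thresholding rules. Higher orders include linear filters across neighboring frequencies and neighbor thresholding in the manner of Cai and Silverman (2001).

The price of mimicking (2) will be measured by

$$M_{B,k}=\text{the number of cubes } b+[0,1)^k,\ b\in\mathbb Z^k,\text{ that contain some }\zeta_\nu,\ \nu\in B.\tag{3}$$

This counts the patterns of coefficients that can be told apart at noise level $n^{-1/2}$. It is at most the length of the block, and it is bounded whenever the $\zeta_\nu$ are bounded.

## 3. ESTIMATOR

Let $\tilde f=1+\sum_B\tilde\mu_B\sum_{\nu\in B}\tilde\theta_\nu g_\nu$ be a *pilot*, where the $\tilde\mu_B\in[0,1]$ are arbitrary statistics. One may take $\tilde\mu_B=0$. One may also take the weights of DR, which lie in $[0,1]$ by its formula (A.40) and the Cauchy–Schwarz inequality. (Using the known constant term 1 can only reduce the error of the estimator of DR.) We correct the pilot in $w$ stages, separately in each block $B$.

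Put $\ell=\lceil\ln n\rceil$ and $\delta=\ell^{-2}$. Points $a\in\delta\mathbb Z^k$ are called *nodes*, and cubes $I=a+[0,\delta)^k$ are called *cells*. Let $\chi(x)=140\int_{|x|}^1u^3(1-u)^3du$ for $|x|\le1$, and $\chi(x)=0$ otherwise. The functions

$$\chi_a(z)=\prod_{s=1}^k\chi((z_s-a_s)/\delta)$$

are nonnegative, belong to $C^3$, and sum to one. On each cell they are polynomials of degree at most 7 in each variable.

The initial rule is a smooth limited-translation version of the pilot, in the sense of Efron and Morris (1972). For $z\in\mathbb R$, put

$$t_0(z)=z-\sum_{a\in\delta\mathbb Z}\chi_a(z)b_a(z),\qquad b_a(z)=\begin{cases}(1-\tilde\mu_B)z,&(1-\tilde\mu_B)|a|\le2\ell,\\ \ell\,\mathrm{sign}(a),&\text{otherwise.}\end{cases}\tag{4}$$

Consider stage $k$. Let $\mathcal H_k$ be the space of $C^3$ functions on $\mathbb R^k$ that vanish outside $[-n,n]^k$ and are, on each cell, polynomials of degree at most $\ell+7k$ in each variable. Let $Z_\nu^{(i)}=Z_\nu-n^{-1/2}\boldsymbol\xi_\nu(W_i)$. Following the leave-one-out idea of Rudemo (1982), we estimate $\sum_{\nu\in B}\tau_\nu h(Z_\nu)$ by

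$$\hat S(h)=n^{-1/2}\sum_{i=1}^n\sum_{\nu\in B}\xi_\nu(W_i)h(Z_\nu^{(i)}).$$

Let $N_I$ be the number of $\nu\in B$ with $Z_\nu\in I$, and let $\|h\|_I=\sup_I|h|$. Define

$$\mathrm{pen}(h)=\lambda\sum_I(T+N_I)^{1/2}\|h\|_I,\qquad \lambda=\ell^{k+24},\quad T=\ell^{6k+54}.$$

Regard $t_{k-1}$ as a function on $\mathbb R^k$. Let $\hat h$ minimize

$$\sum_{\nu\in B}(t_{k-1}+h)^2(Z_\nu)-2\hat S(h)+2\,\mathrm{pen}(h)\tag{5}$$

over all $h\in\mathcal H_k$ with $\sup_z|t_{k-1}(z)+h(z)-z_1|\le4\ell$. This is a convex problem on a compact finite-dimensional set that contains zero. If there are several minimizers, take the one with least $L_2$ norm. Put $t_k=t_{k-1}+\hat h$.

With $t_{w,B}$ denoting the final rule for block $B$, the estimator is

$$\hat f=1+\sum_B\sum_{\nu\in B}\hat\theta_\nu g_\nu,\qquad \hat\theta_\nu=n^{-1/2}t_{w,B}(Z_\nu).\tag{6}$$

**Remark 1.** The estimator uses neither sample splitting nor a bound on $f$. Projecting it onto the convex set of conditional densities makes it a density and cannot increase $R$.

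## 4. ORACLE INEQUALITY

**Assumption 1.** *The densities satisfy $f\le C_1$ and $p\ge C_2>0$.*

**Assumption 2.** *Each block has at most $n$ indexes. For each $s\le w$, the map $\nu\mapsto\nu_s$ is one-to-one on each block. All basis functions that occur in the windows are bounded in absolute value by $C_3$.*

The last requirement is automatic for fixed $m$ and $m'$. For comparison, DR restricts block lengths to $O(n^{1/3})$ and imposes a summability condition on blocks and thresholds.

**Theorem 1. (Oracle Inequality.)** *Let Assumptions 1 and 2 hold, and let $K>0$. There is an $n_0$, depending only on $(C_1,C_2,C_3,w,K)$, such that for all $n\ge n_0$, every pilot and every block $B$,*

$$R_B(\hat f)\le\min\Big\{R_B(\tilde f),\ \min_{1\le k\le w}\big[R^*_{B,k}+\ell^{60k}M_{B,k}\,n^{-1}\big]\Big\}+n^{-K}.\tag{7}$$

*Moreover, with probability at least $1-n^{-K}$,*

$$\sum_{\nu\in B}(\hat\theta_\nu-\theta_\nu)^2\le\sum_{\nu\in B}(\tilde\mu_B\tilde\theta_\nu-\theta_\nu)^2.\tag{8}$$

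Summing (7) over blocks gives the following.

**Corollary 1.** *Suppose in addition that the number of blocks is at most a fixed power of $n$. Then the following hold for all large $n$.*

*(a) For every $k\le w$,*

$$R(\hat f)\le\min\Big\{R(\tilde f),\ R_k^*+\ell^{60k}n^{-1}\sum_BM_{B,k}\Big\}+n^{-2}.\tag{9}$$

*In particular, with the pilot of DR and under the assumptions of its Theorem 1, $\hat f$ satisfies (1) with $C_*+1$ in place of $C_*$.*

*(b) With the pilot $\tilde\mu_B=0$, the sum in (9) may be restricted to blocks that contain a nonzero coefficient.*

Part (b) expresses dimension reduction. If $f$ does not depend on a covariate, then blocks whose basis functions all involve it drop out of the sum. The bound depends on $m$ only through the constants in the assumptions. Hence $m$ may grow as a power of $n$ if those constants stay fixed. For $C_3$ this holds when $m'$ is fixed and each basis function in use involves a bounded number of covariates.

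To examine the remainder, fix $m$ and $m'$. Put two indexes in the same *group* if they have the same set $\{s:r_s\ne0\}$. For $m=2$ these groups correspond to the eight sums of DR. Rank each group in nondecreasing order of $|\nu|=\max(j,r_1,\dots,r_m)$. The *dyadic scheme* uses, in each group, the blocks of ranks $\{L,\dots,2L-1\}$ for $L=1,2,4,\dots$ with $L\le n$. The window of rank $i$ consists of the ranks $i,\dots,i+w-1$.

Let $\alpha\ge0$, $Q>0$, $C_1>1$ and $0\le m_1\le m$. Denote by $\mathcal F$ the class of conditional densities $f\le C_1$ that depend on at most $m_1$ continuous covariates and satisfy $\sum_\nu|\nu|^{2\alpha}\theta_\nu^2\le Q$.

**Theorem 2. (Minimax regret.)** *Use the dyadic scheme and any pilot, and let $p$ be bounded away from zero and infinity. For $k\le w$ put*

$$\beta=\frac{\alpha}{m_1+1},\qquad\gamma=\frac1{2\beta+1+2/k}.$$

*There are constants $c,C>0$ such that, for all large $n$,*

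$$c\,\ell^{-4}n^{\gamma-1}\le\inf_{\check f}\sup_{f\in\mathcal F}[R(\check f)-R_k^*]\le\sup_{f\in\mathcal F}[R(\hat f)-R_k^*]\le C\ell^{60k+1}n^{\gamma-1},\tag{10}$$

*where the infimum is over all estimators.*

The estimator does not use $\alpha$, $Q$ or $m_1$, and it serves all $k\le w$ at once. The rate $n^{\gamma-1}$ is the usual rate $n^{-2\beta/(2\beta+1)}$ with $\beta$ increased to $\beta+1/k$. For $\alpha=0$ and $Q\ge C_1$, the class consists of all conditional densities bounded by $C_1$, and the rate is $n^{-2/(k+2)}$. For comparison, in Gaussian white noise with $k=1$, Theorem 3.2 of Zhang (2005) gives the rate that corresponds to $\min(\beta+1/2,2\beta)$, up to an arbitrarily small power of $n$.

We close the section with the two main tools. Both hold under Assumptions 1 and 2 for every block $B$, every $k\le w$ and all large $n$. Constants $c,C>0$ now depend only on $(C_1,C_2,C_3,w)$. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly under the assumptions.

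**Lemma 1.** *For $\nu\in B$, the covariance matrix $\Sigma_\nu$ of $Z_\nu$ has eigenvalues in $[c,C]$. Let $\mathrm n_\nu$ be the $N(0,\Sigma_\nu)$ density. There is a real polynomial $\Pi_\nu$ of degree at most 24, with coefficients $O(n^{-1/6})$, such that $q_\nu(z)=\mathrm n_\nu(z-\zeta_\nu)[1+\Pi_\nu(z-\zeta_\nu)]$ satisfies*

$$\Big|Eh(Z_\nu)-\int hq_\nu\Big|\le n^{-3}\sup|h|$$

*for every bounded Borel function $h$.*

This is an Edgeworth expansion in the sense of Bhattacharya and Ranga Rao (1976). What requires proof is its uniformity over all frequencies and over nonsmooth $f$ and $p$.

**Lemma 2.** *Put $\Delta(h)=\hat S(h)-\sum_{\nu\in B}\tau_\nu h(Z_\nu)$. Outside an event of negligible probability, the following hold for all $h\in\mathcal H_k$.*

*(a) $|\Delta(h)|\le\mathrm{pen}(h)$.*

*(b) For every cell $I$, either $N_I\le CT$ or*

$$\sum_{\nu\in B:\,Z_\nu\in I}h^2(Z_\nu)\ge c\,\ell^{-3k}(T+N_I)\|h\|_I^2.$$

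## 5. EXAMPLES

Let $m$ be fixed. Consider the linear oracle that chooses a separate multiplier for every coefficient. It is at least as good as the oracle of DR, whatever blocks the latter uses. By Lemma 1, $\sigma_\nu^2=\mathrm{Var}\,\xi_\nu(W)\ge c$, so its risk is

$$R_{\rm lin}=\sum_\nu\frac{\theta_\nu^2\sigma_\nu^2}{n\theta_\nu^2+\sigma_\nu^2}\ge c\sum_\nu\min(\theta_\nu^2,n^{-1}).\tag{11}$$

**Example 1.** Let $f(y|x)=2y$. Its nonzero coefficients are $-\sqrt2/(\pi i)$, attached to the sines of frequency $i$. Hence $R_{\rm lin}\ge cn^{-1/2}$.

Take the zero pilot, and let $B_s$, $s\le\sqrt n$, consist of the sines with $s^2\le i<(s+1)^2$. The coefficients in $B_s$ differ by at most $Cs^{-3}$. Apply (7) with the identity rule, a constant rule and the pilot. This gives

$$R_{B_s}(\hat f)\le C\min\{\ell^{60}s/n,\ \ s^{-5}+\ell^{60}(1+\sqrt n\,s^{-3})/n,\ \ s^{-3}\}.$$

Use these three bounds for $s\le n^{1/6}$, $n^{1/6}<s\le n^{1/3}$ and $s>n^{1/3}$, respectively. The omitted frequencies contribute $O(n^{-1})$. Thus $R(\hat f)\le C\ell^{60}n^{-2/3}$ for this fixed density.

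**Example 2.** Use the dyadic scheme with $w\ge2$, and take a block whose length satisfies $n\ell^{-4}/2<L\le n\ell^{-4}$. Give its consecutive pairs of indexes the values $\tau=(\epsilon_i,4\ell\epsilon_i)$ with $\epsilon_i=\pm1$, and set all other coefficients to zero. By (A.7) below, the signs can be chosen so that each occurs at least $L/8$ times and $\sup|f-1|\le C\ell^{-1/2}$. This defines a conditional density depending on $n$.

By (11), $R_{\rm lin}\ge c\ell^{-4}$. The same bound holds for $R_1^*$. Indeed, $q_\nu\ge c$ on $[0,1]$ when $\tau_\nu=\pm1$. For any rule $t$, one of the two signs has $\tau_\nu t\le0$ on at least half of this interval.

Now let $t(z)=4\ell\,\mathrm{sign}(z_1)$ if $|z_1|>2\ell$, and $t(z)=\mathrm{sign}(z_2)$ otherwise. This rule makes no error outside an event of negligible probability, and $M_{B,2}\le8$. Each of the other $O(\ell)$ blocks has $R^*_{B,1}=0$ and $M_{B,1}=1$. Therefore $R(\hat f)\le C\ell^{120}n^{-1}$. The estimator has a nearly parametric risk, while the linear oracle and the oracle of order one converge at best logarithmically.

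## CONCLUSION

Under the boundedness assumptions of DR, an estimator can keep the guarantee (1) and also mimic the best measurable function of a fixed number of empirical coefficients. The leading constant is one, and in the setting of Theorem 2 the remainder has the best possible power of $n$. The exact logarithmic factors, practical tuning, and the case of an unknown design density are not settled here.

## APPENDIX: PROOFS

Throughout, $n$ is large and $|z|$ is the maximum norm. For random variables, $\|\cdot\|_r$ is the $L_r$ norm. Sums in $\nu$ are over $B$ unless stated otherwise. We have $|\boldsymbol\xi_\nu|\le C$ and $\sum\theta_\nu^2\le C_1$. Since $f/p\le C_1/C_2$ and the maps $\nu\mapsto\nu_s$ are one-to-one, orthonormality gives

$$E\Big(\sum_\nu\langle c_\nu,\boldsymbol\xi_\nu(W)\rangle\Big)^2\le C\sum_\nu|c_\nu|^2,\qquad c_\nu\in\mathbb R^k.\tag{A.1}$$

By Hoeffding's inequality, the event $\mathcal E_0=\{\max_\nu|Z_\nu-\zeta_\nu|\le\ell\}$ fails with negligible probability.

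**Proof of Lemma 1.** *Step 1: a component with a bounded density.* Let $J_s$ be the frequency in $y$ of $g_{\nu_s}$, and write $\partial_yg_{\nu_s}=2\pi J_s\tilde g_s$. The functions $\tilde g_1,\dots,\tilde g_k$ are orthonormal and bounded by $C_3$.

We use the Turán lemma of Nazarov (1994). It states that, with an absolute constant $A_0$, every linear combination $P$ of $N$ exponentials $e^{2\pi\mathrm ijy}$, $j\in\mathbb Z$, and every set $S\subset[0,1]$ of positive measure satisfy

$$\sup_{[0,1]}|P|\le(A_0/\mathrm{vol}\,S)^{N-1}\sup_S|P|.$$

Thus, for nonzero $P$ with $N\le2k$ and a small constant $\epsilon$, the set $\{|P|\le\epsilon\sup|P|\}$ has length at most $1/(2C_1)$. Hence $\int P^2f(y|x)dy\ge c\int P^2dy$ for every $x$.

Apply this to $G=\sum_sb_s\tilde g_s$ with $\sum b_s^2=1$. The Cauchy–Schwarz inequality and $\iint p=1$ give

$$E\frac{G^2(W)}{p^2(X)}\ge c\iint\frac{G^2}p\ge c\Big(\iint|G|\Big)^2\ge\frac c{\sup G^2}\ge c.$$

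So the second-moment matrix of $(\tilde g_s(W)/p(X))_{s\le k}$ has eigenvalues at least $c$. Let $D=\det[\tilde g_s(W_i)/p(X_i)]_{s,i\le k}$. Expanding the determinants shows that $ED^2$ is $k!$ times the determinant of that matrix. Since $|D|\le C$, there is a constant $c_0>0$ with $\pi_0=\Pr(|D|\ge c_0)\ge c$.

Let $\mathcal Q$ be the law of $\sum_{i\le k}\boldsymbol\xi_\nu(W_i)$ given $|D|\ge c_0$. Fix $x_1,\dots,x_k$. The map $(y_1,\dots,y_k)\mapsto\sum_i\boldsymbol\xi_\nu(y_i,x_i)$ has Jacobian $D\prod_s(2\pi J_s)$.

In the variables $\cos2\pi y_i$ and $\sin2\pi y_i$, the preimage of a point is described by $k$ quadratic equations and $k$ equations of degrees at most $J_1,\dots,J_k$. By Bézout's inequality, it contains at most $2^k\prod J_s$ points with $D\ne0$. The product $\prod J_s$ therefore cancels in the change-of-variables formula. Using $f\le C_1$ and averaging over the $x_i$, we find that $\mathcal Q$ has a density bounded by $C$. Its support lies in $[-C,C]^k$.

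Every projection of $\mathcal Q$ on a unit vector also has a bounded density and bounded support, so its variance is at least $c$. Since $k\Sigma_\nu\succeq\pi_0\mathrm{Cov}(\mathcal Q)$ and $\boldsymbol\xi_\nu$ is bounded, the claim about eigenvalues follows.

The characteristic function $\kappa$ of $\mathcal Q$ satisfies

$$\int|\kappa|^2\le C,\qquad|\kappa(\omega)|\le\exp\{-c\min(|\omega|^2,1)\}.\tag{A.2}$$

The first bound follows from Plancherel's identity. For the second, write $1-|\kappa(\omega)|=\int[1-\cos(\langle\omega,z\rangle-b)]d\mathcal Q(z)$ with a suitable real $b$. By the property of projections, the argument of the cosine is within $\epsilon\min(|\omega|,1)$ of $2\pi\mathbb Z$ with probability at most $C\epsilon$. Choosing $C\epsilon=1/2$ proves the bound.

*Step 2: large $\omega$.* Divide the sample into $n'=\lfloor n/k\rfloor$ batches of size $k$, and a remainder. Let $\Omega$ be the event that at least $\pi_0n'/2$ batches satisfy $|D|\ge c_0$. Then $\Pr(\Omega^c)\le e^{-cn}$.

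Put $\kappa_\Omega(\omega)=E\{e^{\mathrm i\langle\omega,Z_\nu-\zeta_\nu\rangle}1_\Omega\}$. Conditioning on the set of these batches gives $|\kappa_\Omega(\omega)|\le|\kappa(\omega/\sqrt n)|^{\pi_0n'/2}$. By (A.2),

$$\int_{|\omega|>\ell}|\kappa_\Omega|\le Cn^{k/2}e^{-c\ell^2},$$

which is negligible.

*Step 3: small $\omega$.* The function

$$\Psi(\omega)=e^{\omega^\top\Sigma_\nu\omega/2}Ee^{\mathrm i\omega^\top(Z_\nu-\zeta_\nu)}$$

is entire, and $\Psi(0)=1$. Since the summands are bounded, $\ln\Psi(\omega)=O(|\omega|^3n^{-1/2})$ for complex $|\omega|\le n^{1/6}$. Hence $|\Psi|\le C$ there.

By Cauchy's estimates, the Taylor polynomial $\Psi_{24}$ of degree 24 has nonconstant coefficients $O(n^{-1/6})$. It differs from $\Psi$ by at most $C(\ell n^{-1/6})^{25}$ on $|\omega|\le\ell$. The inverse Fourier transform of $e^{-\omega^\top\Sigma_\nu\omega/2}\Psi_{24}(\omega)$ has the form $\mathrm n_\nu(1+\Pi_\nu)$. It is real because $\Psi(-\omega)=\overline{\Psi(\omega)}$ for real $\omega$.

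By Fourier inversion and Step 2, this function differs uniformly by $O(n^{-4})$ from the density of the measure $\Pr(Z_\nu-\zeta_\nu\in\cdot\,,\Omega)$. Integrate this bound over $|z|\le\ell$. Outside this cube both functions have negligible $L_1$ norm, and $\Pr(\Omega^c)$ is negligible. Lemma 1 is proved.

We record two consequences. For a node $a$, let $B_a=\{\nu\in B:|\zeta_\nu-a|\le2\ell\}$. The explicit form of $q_\nu$ shows that, uniformly in $\nu\in B_a$,

$$q_\nu(a)>0,\qquad q_\nu(z)=(1+o(1))q_\nu(a)\quad\text{for complex }z\text{ with }|z-a|\le\ell^{-3/2}.\tag{A.3}$$

Indeed, the Gaussian exponent changes by $O(\ell^{-1/2})$, and $\Pi_\nu=O(\ell^{24}n^{-1/6})$ there. Let $N_J$ count the $Z_\nu$ in a Borel set $J\subset\{z\in\mathbb R^k:|z-a|\le\ell^{-3/2}\}$. Indexes outside $B_a$ contribute only when $\mathcal E_0$ fails, so

$$EN_J=(1+o(1))\,\mathrm{vol}(J)\sum_{\nu\in B_a}q_\nu(a)+O(n^{-2}).$$

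Put $\bar N_I=1+EN_I$. For cells $I,I'$ at distance at most $5\delta$, and for Borel sets $J\subset I$, we obtain

$$\bar N_{I'}\le C\bar N_I,\qquad EN_J\ge\frac{\mathrm{vol}\,J}{2\,\mathrm{vol}\,I}\,\bar N_I-1.\tag{A.4}$$

**Lemma A.1.** *Let $h\in C^3(\mathbb R^k)$ vanish outside a set $S$, and let $h$ and its partial derivatives of order at most 3 be bounded by $\Gamma$. Let $N^+$ be the number of $\nu\in B$ with $\mathrm{dist}(Z_\nu,S)\le\delta$. Then*

$$\Big\|\sum_\nu[h(Z_\nu)-Eh(Z_\nu)]\Big\|_\ell+\|\Delta(h)\|_\ell\le C\ell^2\Gamma\|N^+\|_\ell^{1/2}.$$

**Proof of Lemma A.1.** Let $E_i$ denote integration over $W_i$ alone. Suppose that $F$ is a function of the sample, that $F_i$ does not depend on $W_i$, and that for all $i$

$$(F-F_i)^2\le\Upsilon,\qquad E_i(F-F_i)^2\le\Upsilon/n.\tag{A.5}$$

We claim that $\|F-EF\|_\ell\le C\ell\|\Upsilon\|_{\ell/2}^{1/2}$.

Let $\mathcal G_i=\sigma(W_1,\dots,W_i)$ and $\Upsilon^*=\max_{0\le i\le n}E(\Upsilon|\mathcal G_i)$. The martingale differences of $F$ are $d_i=E(F-F_i|\mathcal G_i)-E(F-F_i|\mathcal G_{i-1})$. Thus $d_i^2\le4\Upsilon^*$ and $\sigma^2:=\sum_iE(d_i^2|\mathcal G_{i-1})\le\Upsilon^*$. The Burkholder–Rosenthal inequality (Pinelis 1994, Theorem 4.1) states that, with an absolute constant $C$,

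$$\Big\|\sum_id_i\Big\|_r\le C\big(\sqrt r\,\|\sigma\|_r+r\|\max_i|d_i|\|_r\big),\qquad r\ge2.$$

Together with Doob's inequality $\|\Upsilon^*\|_{\ell/2}\le2\|\Upsilon\|_{\ell/2}$, it proves the claim.

Now take $\Gamma=1$ and write $\bar\xi_\nu=\xi_\nu-\theta_\nu$. Consider

$$F=\sum_\nu h(Z_\nu),\qquad F'=n^{-1/2}\sum_i\sum_\nu\bar\xi_\nu(W_i)h(Z_\nu^{(i)}).$$

We have $EF'=0$. By the Cauchy–Schwarz inequality and $\sum\theta_\nu^2\le C_1$,

$$|\Delta(h)-F'|=\Big|\sum_\nu\frac{\tau_\nu}n\sum_i[h(Z_\nu^{(i)})-h(Z_\nu)]\Big|\le C\sum_{\nu:\,\mathrm{dist}(Z_\nu,S)\le\delta}|\theta_\nu|\le C\sqrt{N^+}.$$

It remains to check (A.5) for $F$ and $F'$. Fix $i$ and define

$$A_i=\{\nu:\mathrm{dist}(Z_\nu^{(i)},S)\le\delta/2\},\quad e_{\nu i}=n^{-1/2}\sum_{i'\ne i}\bar\xi_\nu(W_{i'}),\quad \Lambda_i=1+\max_\nu|e_{\nu i}|.$$

These do not depend on $W_i$. We have $\#A_i\le N^+\le n$ and $\Lambda_i\le C\Lambda$, where $\Lambda=1+\max_\nu|Z_\nu-\zeta_\nu|$.

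In the case of $F$, put $H_\nu(z)=h(Z_\nu^{(i)}+z)$. In the case of $F'$, put

$$H_\nu(z)=n^{-1/2}\sum_{i'\ne i}\bar\xi_\nu(W_{i'})\,h\big(Z_\nu^{(i)}-n^{-1/2}\boldsymbol\xi_\nu(W_{i'})+z\big).$$

In the second case, each derivative $\partial$ of order at most two satisfies $\partial H_\nu(z)=e_{\nu i}\,\partial h(Z_\nu^{(i)}+z)+O(1)$. So in both cases $H_\nu$ does not depend on $W_i$, and its first and second derivatives are bounded by $C\Lambda_i$. For $\nu\notin A_i$ it vanishes on $|z|\le Cn^{-1/2}$.

Take $F_i$, respectively $F_i'$, equal to $\sum_\nu H_\nu(0)$. Then

$$F-F_i=\sum_\nu[H_\nu(n^{-1/2}\boldsymbol\xi_\nu(W_i))-H_\nu(0)]=n^{-1/2}\sum_{\nu\in A_i}\langle\nabla H_\nu(0),\boldsymbol\xi_\nu(W_i)\rangle+O(\Lambda_i\#A_i/n).$$

The difference $F'-F'_i$ has the same form, with the additional term $n^{-1/2}\sum_{\nu\in A_i}\bar\xi_\nu(W_i)h(Z_\nu^{(i)})$.

Each of these terms is at most $C\Lambda_i\#A_i/\sqrt n\le C\Lambda_i\sqrt{\#A_i}$ in absolute value. By (A.1) and $\#A_i\le n$, its second moment under $E_i$ is at most $C\Lambda_i^2\#A_i/n$. Thus (A.5) holds with $\Upsilon=C\Lambda^2N^+$. Finally, Hoeffding's inequality gives $\|\Lambda\|_{2\ell}^2\le C\ell$, so $\|\Upsilon\|_{\ell/2}\le C\ell\|N^+\|_\ell$. Lemma A.1 is proved.

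**Proof of Lemma 2.** For a cell $I$, let $I^+$ be the closed concentric cube of side $3\delta$, and let $h_I$ be the sum of $\chi_a$ over the vertices $a$ of $I$. Then $1_I\le h_I\le1_{I^+}$, and Lemma A.1 applies to $h_I$ with $\Gamma=C\ell^6$.

Put $\rho=\sup_I\|N_I\|_\ell/\bar N_I$, which is at most $n$. Lemma A.1 and (A.4) give

$$\|N_I\|_\ell\le C\bar N_I+C\ell^8(\rho\bar N_I)^{1/2}.$$

Hence $\rho\le C+C\ell^8\sqrt\rho$, and so $\rho\le C\ell^{16}$.

For a fixed $h$ supported in $I^+$, the bound of Lemma A.1 is therefore at most $C\ell^{10}\Gamma\bar N_I^{1/2}$. Except with the negligible probability $(C/\ell)^\ell$,

$$\Big|\sum_\nu[h(Z_\nu)-Eh(Z_\nu)]\Big|+|\Delta(h)|\le\ell^{11}\Gamma\bar N_I^{1/2}.\tag{A.6}$$

Only cells meeting $[-n-1,n+1]^k$ matter. We shall use (A.6) for polynomially many nonrandom functions, so we may assume that it holds for all of them.

*Counts.* Applied to $h_I$, (A.6) gives $N_I\le C(\bar N_I+T)$.

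Split $I$ into $\ell^{3k}$ subcubes $J$ of side $\ell^{-5}$. For each $J$ choose a smooth function $0\le h_J\le1_J$ that equals one on the concentric cube of half the side, with $\Gamma=C\ell^{15}$. By (A.4) and (A.6),

$$N_J\ge c\ell^{-3k}\bar N_I-C\ell^{26}\bar N_I^{1/2}.$$

If $\bar N_I\ge T$, this yields $N_J\ge c\ell^{-3k}\bar N_I$ for every $J$, and hence $N_I\ge c\bar N_I$. Consequently, every cell under consideration satisfies

$$c(T+\bar N_I)\le T+N_I\le C(T+\bar N_I).$$

*Part (b).* Consider a polynomial of degree at most $2\ell$ in each variable on a cell. By Markov's polynomial inequality, one partial differentiation multiplies its supremum norm by at most $2(2\ell)^2/\delta=8\ell^4$. Thus every $h\in\mathcal H_k$ satisfies $|h|\ge\|h\|_I/2$ on some subcube $J$ of $I$. If $\bar N_I\ge T$, the bound on $N_J$ gives the second alternative in (b). Otherwise $N_I\le CT$.

*Part (a).* For a node $a$, the space $\{\chi_ah:h\in\mathcal H_k\}$ has dimension at most $C\ell^k$. Its elements are $C^3$ piecewise polynomials of degree at most $2\ell$ in each variable. By Auerbach's lemma, it has a basis of functions of supremum norm one in which every coordinate of a function is bounded by that function's supremum norm.

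By Markov's polynomial inequality, these basis functions satisfy (A.6) with $\Gamma=C\ell^{12}$ and any cell $I$ adjacent to $a$. Write $h=\sum_a\chi_ah$. The linearity of $\Delta$ and (A.4) give

$$|\Delta(h)|\le C\ell^{k+23}\sum_I\bar N_I^{1/2}\|h\|_I\le\mathrm{pen}(h).$$

Lemma 2 is proved.

**Lemma A.2.** *Let $\mathcal A=\{a:B_a\ne\emptyset\}$ and $\mathcal L(t)=\sum_\nu(t(Z_\nu)-\tau_\nu)^2$. There are nonrandom polynomials $P_a$, $a\in\mathcal A$, of degree at most $\ell$, with $|P_a(z)-z_1|\le4\ell$ on the support of $\chi_a$, such that $t^\circ=\sum_{a\in\mathcal A}\chi_aP_a$ satisfies*

$$E\{\mathcal L(t^\circ)1_{\mathcal E_0}\}\le nR^*_{B,k}+1.$$

**Proof of Lemma A.2.** For $a\in\mathcal A$ put

$$r_a=\sum_{\nu\in B_a}\tau_\nu q_\nu\Big/\sum_{\nu\in B_a}q_\nu .$$

By (A.3), $r_a$ is analytic on the complex polydisc $|z-a|\le\ell^{-3/2}$, and $|r_a-a_1|\le3\ell$ there. Let $P_a$ be its Taylor polynomial at $a$ of total degree $\ell$. Cauchy's estimates along complex lines through $a$ give $|P_a-r_a|\le C\ell^{1-\ell/2}$ on $|z-a|\le\delta$. This is negligible, and the bound on $P_a$ follows.

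On $\mathcal E_0$, the relation $\chi_a(Z_\nu)>0$ implies $\nu\in B_a$. By convexity,

$$\mathcal L(t^\circ)1_{\mathcal E_0}\le\sum_{a\in\mathcal A}\sum_{\nu\in B_a}\chi_a(Z_\nu)(P_a(Z_\nu)-\tau_\nu)^2.$$

Let $t$ be any Borel rule. Truncation at $\pm\sqrt{C_1n}$ does not increase its risk, so assume that $|t|\le\sqrt{C_1n}$. On the support of $\chi_a$, the weights $q_\nu(z)$, $\nu\in B_a$, are positive, and their weighted mean $r_a(z)$ minimizes the weighted sum of squares. Using Lemma 1 twice, we get

$$\begin{aligned}E\{\mathcal L(t^\circ)1_{\mathcal E_0}\}&\le\sum_{a\in\mathcal A}\int\chi_a\sum_{\nu\in B_a}(r_a-\tau_\nu)^2q_\nu+O(n^{-1})\\&\le\sum_{a\in\mathcal A}\int\chi_a\sum_{\nu\in B_a}(t-\tau_\nu)^2q_\nu+O(n^{-1})\le E\mathcal L(t)+O(n^{-1}).\end{aligned}$$

Each use of Lemma 1 involves at most $n$ indexes and, after summation in $a$, integrands bounded by $Cn$. Taking the infimum over $t$ proves Lemma A.2.

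**Proof of Theorem 1.** Let $\mathcal E$ be the event on which $\mathcal E_0$ and the conclusions of Lemma 2 hold for all $k\le w$. Its complement has negligible probability. We always have $\mathcal L(t_w)\le Cn^2$, so the complement contributes a negligible amount to the risk. We work on $\mathcal E$.

Take $k=1$. By (4), $t_0(Z_\nu)$ is a convex combination of $\tilde\mu_BZ_\nu$ and its projection on $[Z_\nu-\ell,Z_\nu+\ell]$. This interval contains $\tau_\nu$. Therefore

$$\mathcal L(t_0)\le n\sum_\nu(\tilde\mu_B\tilde\theta_\nu-\theta_\nu)^2.$$

For stage $k$ we use the convexity argument familiar from sharp oracle inequalities for norm penalties (Koltchinskii, Lounici and Tsybakov 2011). Up to a term free of $h$, the criterion (5) equals

$$\mathcal L(t_{k-1}+h)-2\Delta(h)+2\,\mathrm{pen}(h).$$

Let $h$ be any feasible function, possibly random, and put $d=\hat h-h$. The criterion is the sum of $\sum_\nu h^2(Z_\nu)$ and a convex function. Hence its value at $h$ exceeds its minimum by at least $\sum_\nu d^2(Z_\nu)$. Also,

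$$\|d\|_I+\|h\|_I-\|\hat h\|_I\le2\min(\|d\|_I,\|h\|_I).$$

Applying Lemma 2(a) to $d$, we obtain

$$\mathcal L(t_k)-\mathcal L(t_{k-1}+h)\le\sum_I\Big[4\lambda(T+N_I)^{1/2}\min(\|d\|_I,\|h\|_I)-\sum_{Z_\nu\in I}d^2(Z_\nu)\Big].$$

The choice $h=0$ gives $\mathcal L(t_k)\le\mathcal L(t_{k-1})$. This proves (8) and the first bound in (7).

Next choose $h=\sum_{a\in\mathcal A}\chi_a(P_a-t_{k-1})$. Its degree in each variable is at most $\ell+7k$. It vanishes outside $[-n,n]^k$, because $|\zeta_\nu|\le\sqrt{C_1n}$. At each point, $t_{k-1}+h$ is a convex combination of numbers within $4\ell$ of $z_1$. Thus $h$ is feasible and $|h|\le8\ell$. On $\mathcal E_0$ we have $(t_{k-1}+h)(Z_\nu)=t^\circ(Z_\nu)$ for all $\nu\in B$.

By (3), $h$ is nonzero on at most $C(\ell/\delta)^kM_{B,k}=C\ell^{3k}M_{B,k}$ cells. For all other cells the bracket above is nonpositive. For a cell where $h$ is nonzero, apply Lemma 2(b) to $d$.

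- If $N_I\le CT$, the bracket is at most $C\lambda T^{1/2}\ell=C\ell^{4k+52}$.
- Otherwise, maximizing a quadratic function of $\|d\|_I$ bounds it by $C\lambda^2\ell^{3k}=C\ell^{5k+48}$.

Consequently,

$$\mathcal L(t_w)\le\mathcal L(t_k)\le\mathcal L(t^\circ)+C\ell^{8k+51}M_{B,k}.$$

Take expectations on $\mathcal E$, apply Lemma A.2 and divide by $n$. Since $M_{B,k}\ge1$ and $8k+51<60k$, inequality (7) follows. Theorem 1 is proved.

**Proof of Theorem 2.** Constants may now also depend on $m$, $m'$, $\sup p$ and the parameters of $\mathcal F$. In a group that involves $m_2$ continuous covariates, the rank of $\nu$ lies between $c|\nu|^{m_2+1}$ and $C|\nu|^{m_2+1}$.

*Upper bound.* Let $f\in\mathcal F$. Its coefficients vanish in groups with $m_2>m_1$. Hence every block of length $L$ satisfies $\sum_\nu|\zeta_\nu|^2\le CnL^{-2\beta}$.

If $M=M_{B,k}$ exceeds a suitable constant, then at least half of the cubes in (3) are at distance at least $cM^{1/k}$ from the origin. This gives $M^{1+2/k}\le CnL^{-2\beta}$. Since $M\le L$, we conclude that $M\le Cn^\gamma$. There are $O(\ell)$ blocks, so (9) gives the upper bound.

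*Lower bound.* We need a bound of the type due to Salem and Zygmund (1954). For a dyadic block, real numbers $c_\nu$ and independent random signs $\epsilon_\nu$,

$$\Pr\Big\{\sup\Big|\sum_\nu\epsilon_\nu c_\nu g_\nu\Big|\le C\Big(\ell\sum_\nu c_\nu^2\Big)^{1/2}\Big\}\ge\frac12.\tag{A.7}$$

To see this, apply Hoeffding's inequality on a grid of mesh $n^{-2}$. The bound extends off the grid because the sum has Lipschitz constant at most $Cn^{3/2}(\sum c_\nu^2)^{1/2}$ in the continuous variables.

Take a group that involves exactly $m_1$ continuous covariates. In it take the block $B$ whose length satisfies $n^\gamma\ell^{-4}/2<L\le n^\gamma\ell^{-4}$, and number its indexes $1,\dots,L$.

Put $A=\lceil L^{1/k}\rceil$. By de Bruijn (1946), there is a word of length $A^k+k-1$ over $\{1,\dots,A\}$ in which all subwords of length $k$ are different. Let $b_1,\dots,b_L$ be its first $L$ letters, and put $b_i=0$ for $i>L$. Then the vectors $(b_i,\dots,b_{i+k-1})$, $i\le L$, are distinct.

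For $\epsilon,\eta\in\{-1,1\}^L$ and a small constant $c_1\in(0,1)$, define

$$f_\eta=1+n^{-1/2}\sum_{i=1}^L(4\ell\epsilon_ib_i+c_1\eta_i)g_i .$$

Note that $L^{2\beta+1+2/k}=L^{1/\gamma}\le n\ell^{-4}$. Apply (A.7) separately to the two parts of the sum. We can then fix $\epsilon$ and a set of at least $2^{L-1}$ vectors $\eta$ for which

$$\sup|f_\eta-1|\le C(\ell^3L^{1+2/k}/n)^{1/2}\le C\ell^{-1/2}.$$

The Sobolev sum of $f_\eta$ is at most $C\ell^2L^{1/\gamma}/n\le C\ell^{-2}$. So these functions belong to $\mathcal F$ and are at least $1/2$.

On $\mathcal E_0$, divide the absolute values of the coordinates of $Z_i$ by $4\ell$ and round them. The result is $(b_i,\dots,b_{i+k-1})$, which identifies $i$. The oracle can therefore return $\tau_i$ exactly on $\mathcal E_0$, using a rule bounded by $C\sqrt n$. In the other blocks it uses $t=0$. Thus $R_k^*$ is negligible for each $f_\eta$.

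A Hamming ball of radius $L/4$ contains at most $2^Le^{-L/8}$ points. Hence we can select at least $e^{L/8}/2$ of our vectors $\eta$ at mutual Hamming distance at least $L/4$. The corresponding densities have squared $L_2$ distances at least $c_1^2L/n$. The Kullback–Leibler divergences between the laws of their samples are at most

$$n\iint p\,(f_\eta-f_{\eta'})^2/f_{\eta'}\le8c_1^2L\sup p .$$

For small $c_1$, Fano's inequality shows that every estimator has risk at least $cL/n\ge c\ell^{-4}n^{\gamma-1}$ at one of these densities. Theorem 2 is proved.

## References

Akakpo, N., and Lacour, C. (2011), "Inhomogeneous and Anisotropic Conditional Density Estimation From Dependent Data," *Electronic Journal of Statistics*, 5, 1618–1653.

Bellec, P. C. (2017), "Optimal Exponential Bounds for Aggregation of Density Estimators," *Bernoulli*, 23, 219–248.

Bertin, K., Lacour, C., and Rivoirard, V. (2016), "Adaptive Pointwise Estimation of Conditional Density Function," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52, 939–980.

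Bhattacharya, R. N., and Ranga Rao, R. (1976), *Normal Approximation and Asymptotic Expansions*, New York: Wiley.

Cai, T. T., and Silverman, B. W. (2001), "Incorporating Information on Neighbouring Coefficients Into Wavelet Estimation," *Sankhyā B*, 63, 127–148.

Chen, J., Deb, N., and Ignatiadis, N. (2026), "Normal Approximations in Nonparametric Empirical Bayes," arXiv:2605.31599.

de Bruijn, N. G. (1946), "A Combinatorial Problem," *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen*, 49, 758–764.

Efromovich, S. (n.d.), "Dimension Reduction and Oracle Optimality in Conditional Density Estimation and Actuarial Application," manuscript, University of Texas at Dallas.

Efromovich, S. (2007), "Conditional Density Estimation in a Regression Setting," *The Annals of Statistics*, 35, 2504–2535.

Efromovich, S. (2008), "Adaptive Estimation of and Oracle Inequalities for Probability Densities and Characteristic Functions," *The Annals of Statistics*, 36, 1127–1155.

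Efromovich, S. (2010), "Dimension Reduction and Adaptation in Conditional Density Estimation," *Journal of the American Statistical Association*, 105, 761–774.

Efron, B., and Morris, C. (1972), "Limiting the Risk of Bayes and Empirical Bayes Estimators, Part II," *Journal of the American Statistical Association*, 67, 130–139.

Ghosh, S., Ignatiadis, N., Koehler, F., and Lee, A. (2025), "Stein's Unbiased Risk Estimate and Hyvärinen's Score Matching," arXiv:2502.20123.

Hall, P., Racine, J., and Li, Q. (2004), "Cross-Validation and the Estimation of Conditional Probability Densities," *Journal of the American Statistical Association*, 99, 1015–1026.

Han, Q., and Zhang, C.-H. (2026), "Empirical Bayes for Correlated Gaussian Sequence Model," arXiv:2607.03596.

Jiang, W., and Zhang, C.-H. (2009), "General Maximum Likelihood Empirical Bayes Estimation of Normal Means," *The Annals of Statistics*, 37, 1647–1684.

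Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2011), "Nuclear-Norm Penalization and Optimal Rates for Noisy Low-Rank Matrix Completion," *The Annals of Statistics*, 39, 2302–2329.

Nazarov, F. L. (1994), "Local Estimates for Exponential Polynomials and Their Applications to Inequalities of the Uncertainty Principle Type," *St. Petersburg Mathematical Journal*, 5, 663–717.

Pinelis, I. (1994), "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *The Annals of Probability*, 22, 1679–1706.

Rigollet, P. (2006), "Adaptive Density Estimation Using the Blockwise Stein Method," *Bernoulli*, 12, 351–370.

Robbins, H. (1951), "Asymptotically Subminimax Solutions of Compound Statistical Decision Problems," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 131–148.

Rudemo, M. (1982), "Empirical Choice of Histograms and Kernel Density Estimators," *Scandinavian Journal of Statistics*, 9, 65–78.

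Salem, R., and Zygmund, A. (1954), "Some Properties of Trigonometric Series Whose Terms Have Random Signs," *Acta Mathematica*, 91, 245–301.

Sivaramakrishnan, K., and Weissman, T. (2008), "Universal Denoising of Discrete-Time Continuous-Amplitude Signals," arXiv:0807.3396.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. (2005), "Universal Discrete Denoising: Known Channel," *IEEE Transactions on Information Theory*, 51, 5–28.

Zhang, C.-H. (2005), "General Empirical Bayes Wavelet Methods and Exactly Adaptive Minimax Estimation," *The Annals of Statistics*, 33, 54–100.
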